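# Unlearning Can Require Nearly Linear Memory at Polylogarithmic Eluder Dimension

Claude

*Autonomous unpublished manuscript*

## Abstract

A learner that must honor deletion requests has to keep some record of its $n$ training examples. Cherapanamjeri, Garg, Rajaraman, Sekhari and Shetty (2025) showed that, in the central-memory model, realizability testing for a class of eluder dimension $\mathfrak e$ needs $\Omega(\min\{n,\mathfrak e\})$ bits. They asked whether $\mathrm{poly}(\mathfrak e,\log|\mathcal X|,\log n)$ bits always suffice, where $\mathcal X$ is the domain.

We show that the eluder dimension can underestimate the memory by almost the largest possible factor. For every fixed $\beta\in(0,1)$ and all large $n$, we construct a class on at most $n$ points, of eluder dimension $(\log n)^{O(1/\beta)}$, for which unlearning requires $n^{1-\beta}$ bits. On such a domain, $3n$ bits always suffice. Letting $\beta$ tend to zero gives memory $n^{1-o(1)}$ at eluder dimension $n^{o(1)}$. The bound holds for randomized $(\varepsilon,\delta)$-schemes with any constant $\varepsilon$ and any constant $\delta<1/2$. It also holds for empirical risk minimization on realizable data, however the learner breaks ties.

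The main tool is a family of quasi-polynomially many sets that is pseudorandom for every polymatroid and contains no long triangular pattern.

## 1 Introduction

Data protection laws allow people to withdraw their data from a system that has already been trained on it. Machine unlearning (Cao and Yang, 2015) asks that the system then behave as it would have without that data. Retraining achieves this, but only if the training set has been kept. Ghazi et al. (2023) studied how much less can be kept, and Cherapanamjeri et al. (2025) related the answer to combinatorial dimensions of the hypothesis class.

For a learner with a single central memory, the latter work proves two lower bounds. Some classes of constant Littlestone dimension require $\Omega(n)$ bits, and every class of eluder dimension $\mathfrak e$ requires $\Omega(\min\{n,\mathfrak e\})$ bits. The second bound explains the first, whose hard class has eluder dimension $\Omega(n)$. Their Open Problem 1 asks whether the eluder bound is tight up to a polynomial in $\mathfrak e$, $\log|\mathcal X|$ and $\log n$. Even if it is not, one might expect a small eluder dimension to allow substantial savings, such as memory $\sqrt n$. We address this much weaker possibility.

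> *Does a polylogarithmic eluder dimension guarantee any fixed polynomial saving over storing the dataset?*

### 1.1 Our Contributions

We show that it does not. Table 1 compares our bounds with the earlier ones.

| Source | Class | Eluder dimension | Memory | Schemes |
|---|---|---|---|---|
| Cherapanamjeri et al., Thm. 4.3 | every class | $\mathfrak e$ | $\Omega(\min\{n,\mathfrak e\})$ | approximate |
| Cherapanamjeri et al., Thm. 3.5 | some class | $\Omega(n)$ | $\Omega(n)$ | approximate |
| Cherapanamjeri et al., App. D | parities | $d$ | $\Omega(d^2)$ | exact |
| **Theorem 3.1** | some class | $(\log n)^{O(1/\beta)}$ | $n^{1-\beta}$ | approximate |
| **Corollary 3.3** | some class | $n^{o(1)}$ | $n^{1-o(1)}$ | approximate |

*Table 1: Lower bounds on central memory for realizability testing. The last two rows also hold for realizable ERM.*

**Nearly Linear Memory at Small Eluder Dimension.** Our main result recovers almost all of the $\Omega(n)$ bound while reducing the eluder dimension of the hard class from linear to polylogarithmic.

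**Informal Theorem 1** (Corresponds to Theorem 3.1(a)). *For every $\beta\in(0,1)$, there is a class on at most $n$ points, of eluder dimension $\mathrm{polylog}(n)$, for which every central scheme for realizability testing stores $n^{1-\beta}$ bits.*

Thus the bound proposed in their open problem fails by a stretched exponential (Corollary 3.2). The theorem also determines the largest ratio between memory and eluder dimension on domains of size $n$, which is $n^{1-o(1)}$ (Corollary 3.3).

**Empirical Risk Minimization (ERM) on Realizable Data.** When the data are realizable, the learner may choose among many consistent hypotheses, and a good choice could make unlearning cheap. For our class no choice does.

**Informal Theorem 2** (Corresponds to Theorem 3.1(b)). *For the same class, every central scheme whose learner returns a consistent hypothesis stores $n^{1-\beta}$ bits, even if it only has to work on realizable datasets.*

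### 1.2 Technical Overview

**Memory as a Polymatroid.** We encode a random string $Z\in\{0,1\}^V$ in the dataset. If $M$ is the memory, then $g(A)=\mathsf I(M;Z_A\mid Z_{V\setminus A})$ is monotone and submodular, and $g(V)$ is at most the entropy of $M$. Suppose that a deletion request reveals $Z_v$ and can be written down without knowing the bits in a set $T$. Then adding $v$ to $T$ increases $g$ by a constant. If this held for a random $v$ and a random set $T$ of $K$ points, submodularity would give $g(V)=\Omega(K)$. However, we need one hypothesis for each $T$, and a class of eluder dimension $\mathfrak e$ has at most $2^{\mathfrak e}$ hypotheses. So $T$ must be derandomized, against all functions $g$ at once.

**Sampling with a Short Seed.** We generate $T$ from overlapping pieces of a short seed, as in the generator of Nisan and Wigderson (1994). Once the seed is fixed outside the $i$-th piece, the $i$-th sample is still uniform, while all earlier samples lie in a small fixed set. By submodularity, we may condition on that whole set instead. A potential function then combines blocks of samples of geometrically varying sizes. The designs and the block structure come from Raz, Reingold and Vadhan (2002). Our contribution here is the analysis for polymatroids.

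**Keeping the Eluder Dimension Small.** A small class can still have long eluder sequences. The condition $v\in T$ is a disjunction of about $K$ subcube conditions on the seed, and such disjunctions can form long triangular patterns. We therefore relabel each sample by a random bijection. Any long pattern then contains a subpattern in which each point uses only $O(1/\beta)$ subcubes. A dimension count for polynomials of degree $O(1/\beta)$ bounds the length of that subpattern.

## 2 Formalization of the Problem

**Basic Notation.** We write $[m]=\{1,\dots,m\}$, and $\log$ has base two. A class is a set $\mathcal H\subseteq\{0,1\}^{\mathcal X}$ on a finite domain. A dataset $D$ is a finite sequence of examples $(x,b)\in\mathcal X\times\{0,1\}$. It is *realizable* if some $h\in\mathcal H$ is consistent with it, meaning that $h(x)=b$ for all its examples. For a set of positions $I$, we write $D_I$ for the examples at those positions and $D\setminus D_I$ for the others.

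We consider two tasks. In *realizability testing*, every dataset is admissible, and the only valid output is the correct answer to whether it is realizable. In *realizable ERM*, only realizable datasets are admissible, and every consistent $h\in\mathcal H$ is a valid output.

**Definition 2.1** (Central learning-unlearning scheme; Cherapanamjeri et al., 2025). An $(\varepsilon,\delta)$-LU scheme consists of randomized algorithms $\mathsf{Learn}$ and $\mathsf{Unlearn}$. On an admissible dataset $D$, $\mathsf{Learn}$ produces a valid output, whose law is denoted $P_D$, and a bit string $\mathsf{aux}(D)$. For every admissible $D$, every $I$ and every set $W$ of outputs,
$$\Pr[\mathsf{Unlearn}(D_I,\mathsf{aux}(D))\in W]\le e^{\varepsilon}P_{D\setminus D_I}(W)+\delta. \tag{1}$$
The space complexity $s(n)$ is the largest length of $\mathsf{aux}(D)$ on admissible datasets of size at most $n$. The scheme is *exact* if $\varepsilon=\delta=0$.

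Our proofs remain valid if $\mathsf{Unlearn}$ is also told $I$.

**Definition 2.2** (Eluder dimension; Russo and Van Roy, 2013). A sequence $(x_1,b_1),\dots,(x_\ell,b_\ell)$ is an *eluder sequence* if, for each $a\in[\ell]$, two hypotheses consistent with the first $a-1$ examples disagree at $x_a$. The largest possible length is $\mathfrak e(\mathcal H)$.

We say that a sequence with distinct points is *witnessed* by functions $h_1,\dots,h_\ell$ if
$$h_a(x_a)\ne b_a\ \text{ for all }a,\qquad h_c(x_a)=b_a\ \text{ for all }a<c. \tag{2}$$
Every eluder sequence has distinct points and is witnessed by members of the class. The witnesses in (2) are distinct, and (2) passes to subsequences.

**Information Theory.** We write $\mathsf H$ for entropy, $\mathsf I$ for mutual information, and $\mathsf H(\theta)$ for the binary entropy function. A random string of length at most $s$ has entropy at most $s+1$. By Fano's inequality, if a bit $B$ can be guessed from $Y$ with error probability $\theta$, then $\mathsf H(B\mid Y)\le\mathsf H(\theta)$.

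## 3 Does Small Eluder Dimension Imply Unlearning with Small Memory?

The following is our main theorem. Sections 4 and 5 describe the construction, and Appendices B to D contain the proofs.

**Theorem 3.1.** *Let $n$ be sufficiently large and let $13\sqrt{\log\log n/\log n}\le\beta\le1$. There is a class $\mathcal H\subseteq\{0,1\}^{\mathcal X}$ with*
$$|\mathcal X|\le n,\qquad \log|\mathcal H|\le(\log n)^6,\qquad \mathfrak e(\mathcal H)\le(\log n)^{50/\beta}$$
*such that, for all $\varepsilon\ge0$ and $\delta\in[0,1/2)$, the following hold whenever $n\ge n_0(\varepsilon,\delta)$.*

*(a) Every $(\varepsilon,\delta)$-LU scheme for realizability testing has $s(n)\ge n^{1-\beta}$.*

*(b) Every $(\varepsilon,\delta)$-LU scheme for realizable ERM has $s(n)\ge n^{1-\beta}$.*

The next two corollaries apply to either task, with $\varepsilon$ and $\delta<1/2$ fixed. For $\beta=1/2$, the memory is at least $\sqrt n$, while the eluder dimension is at most $(\log n)^{100}$. This gives the first.

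**Corollary 3.2.** *For all large $n$, some class requires $s(n)\ge2^{\Omega(\lambda^{1/100})}$, where $\lambda=\mathfrak e(\mathcal H)+\log|\mathcal X|+\log n$.*

For the second, put $\tau=\sqrt{\log n\cdot\log\log n}$. The smallest permitted $\beta$ gives memory at least $n2^{-13\tau}$ and eluder dimension at most $2^{4\tau}$. Conversely, when $|\mathcal X|\le n$, an exact scheme can record the multiplicities of the at most $2n$ possible examples in unary, using at most $3n$ bits.

**Corollary 3.3.** *Among classes with at least two hypotheses on at most $n$ points, the largest ratio between the optimal space complexity $s(n)$ and the eluder dimension lies between $n2^{-17\tau}$ and $3n$, for all large $n$. In particular, it is $n^{1-o(1)}$.*

**Remark 3.4.** The eluder dimension in Theorem 3.1 cannot be made $o(\log n)$ for fixed $\beta<1$. Repeatedly choosing a point of disagreement and keeping the majority label shows that $|\mathcal H|\le2^{\mathfrak e(\mathcal H)}$. As Cherapanamjeri et al. observe, one error counter per hypothesis gives an exact scheme. That scheme uses $O(2^{\mathfrak e(\mathcal H)}\log n)$ bits.

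## 4 Pseudorandom Sets for Polymatroids

In Sections 4 and 5, $r$ is an integer larger than a suitable absolute constant, and
$$6\sqrt{\tfrac{\log r}{r}}\le\alpha\le\tfrac12,\qquad N=2^r,\qquad V=[N],\qquad K=\lfloor N^{1-\alpha}\rfloor,\qquad d=r^5,\qquad\eta=r^{-2}.$$

**Definition 4.1.** In this paper, a *polymatroid* is a monotone submodular function $g:2^V\to\mathbb R$ with $g(\emptyset)=0$ and $g(\{v\})\le1$ for all $v$. We write $g(B\mid A)=g(A\cup B)-g(A)$ and $g(v\mid A)=g(\{v\}\mid A)$.

A polymatroid satisfies $g(B)\le|B|$ and $g(B\mid A)\le\sum_{v\in B}g(v\mid A)$. The quantity $g(v\mid A)$ is nonincreasing in $A$. For each $A$, the function $g_A=g(\cdot\mid A)$ is again a polymatroid on $V$.

### 4.1 The Sampler

**Lemma 4.2** (Weak designs; Raz, Reingold and Vadhan, 2002). *For every $k$, there are $r$-element subsets $I_1,\dots,I_k$ of a set of size $r^2$ such that $\sum_{i'<i}2^{|I_{i'}\cap I_i|}\le3(i-1)$ for every $i$.*

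Starting from $m_0=1$, define
$$k_j=\min\{1+\lfloor\eta m_j\rfloor,\ K-m_j\},\qquad m_{j+1}=m_j+k_j,$$
and stop when $m_t=K$. Every step except possibly the last multiplies $m_j$ by at least $1+\eta$. Hence $(1+\eta)^{t-1}<N\le(1+\eta)^{r^3}$, so $t\le r^3$.

A *seed* is a string $\sigma\in\{0,1\}^d$. Give each block $j\in\{0,\dots,t-1\}$ its own $r^2$ coordinates of the seed, and place a weak design with $k_j$ sets on these coordinates. List the sets of all blocks as $I_1,\dots,I_{K-1}\subseteq[d]$. Given bijections $\pi_i:\{0,1\}^{I_i}\to V$, define
$$T(\sigma)=\{\pi_i(\sigma|_{I_i}):i\in[K-1]\}.$$

**Theorem 4.3.** *For every choice of bijections and every polymatroid $g$,*
$$\mathbb E\,g(v\mid T(\sigma))\le\frac{g(V)}{K}+\frac2r,$$
*where $\sigma\in\{0,1\}^d$ and $v\in V$ are uniform and independent.*

For $K-1$ independent uniform samples, this inequality holds without the term $2/r$, because the expected gains of successive samples are nonincreasing and sum to at most $g(V)$. The theorem achieves nearly the same bound with $(\log N)^5$ random bits.

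### 4.2 Excluding Long Triangular Patterns

Since Theorem 4.3 holds for all bijections, we are free to choose them to control the eluder dimension.

**Definition 4.4.** A *ladder* of length $\ell$ is a sequence $(v_1,\sigma_1),\dots,(v_\ell,\sigma_\ell)$ with $v_a\notin T(\sigma_a)$ for all $a$, and $v_a\in T(\sigma_c)$ for all $a<c$.

**Theorem 4.5.** *There are bijections $\pi_i$ and a positive integer $L\le2d\,r^{16/\alpha}$ such that no ladder has length $L$.*

We fix such bijections from now on.

## 5 From Pseudorandom Sets to Unlearning

### 5.1 The Hypothesis Class

Ladders account for only one of the two labels. To handle both, we use functions that vanish on $T(\sigma)$ and are random elsewhere.

**Lemma 5.1.** *There are sets $S(\sigma)\subseteq V\setminus T(\sigma)$, with indicator functions $f_\sigma$, such that*

*(i) $|S(\sigma)\setminus S(\sigma')|\ge N/8$ for all distinct seeds $\sigma,\sigma'$;*

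*(ii) every sequence witnessed by members of $\mathcal F=\{f_\sigma:\sigma\in\{0,1\}^d\}$ has length at most $r^{22/\alpha}-1$.*

By (i), each $S(\sigma)$ has at least $N/8$ elements. In particular, the zero function is not in $\mathcal F$.

Let $\mathcal X=[r]\times V\times\{0,1\}$. The class $\mathcal H$ consists of all functions
$$h(i,v,z)=z\cdot f^{(i)}(v),$$
where exactly one of $f^{(1)},\dots,f^{(r)}$ is the zero function and the others belong to $\mathcal F$. The *type* of $h$ is the index $j$ with $f^{(j)}=0$. Having $r$ interchangeable types will let us handle arbitrary tie-breaking.

**Lemma 5.2.** *We have $|\mathcal X|=2rN$, $\log|\mathcal H|\le r^6$ and $\mathfrak e(\mathcal H)\le r^{1+22/\alpha}$.*

### 5.2 A Guessing Game

Let $Z$ be uniform on $\{0,1\}^V$, and let $M$ be a finitely valued random variable that may depend on $Z$. Independently of $(Z,M)$, draw a uniform seed $\sigma$ and then a uniform point $u\in S(\sigma)$. A randomized decoder sees
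$$M,\quad\sigma,\quad u,\quad Z_{S(\sigma)\setminus\{u\}},$$
and must guess $Z_u$. Theorem 4.3 implies that a successful decoder needs an informative $M$.

**Lemma 5.3.** *If some decoder errs with probability at most $\theta\le1/2$, then*
$$\mathsf I(M;Z)\ge K\left(\frac{1-\mathsf H(\theta)}{8}-\frac2r\right).$$

On the other hand, an unlearning scheme supplies a decoder.

**Lemma 5.4.** *Suppose that $\mathcal H$ has an $(\varepsilon,\delta)$-LU scheme, for either task, that uses at most $s$ bits on admissible datasets of size at most $rN$. Then there are a variable $M$ with $\mathsf I(M;Z)\le s+1$ and a decoder with error probability at most*
$$\delta+\frac{e^\varepsilon}{r}+2^{d-N/8}.$$

Together, the two lemmas give $s=\Omega(K)$ for fixed $\varepsilon$ and $\delta<1/2$. Theorem 3.1 follows by choosing the parameters, which we do in Appendix D.

## Conclusion

A polylogarithmic eluder dimension guarantees no fixed polynomial saving in central memory, even for approximate unlearning and even on realizable data. Our classes are obtained probabilistically, and we have not optimized the exponents. The construction does not reach the extreme case that Remark 3.4 leaves possible.

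**Open Problem.** Is there a class on $\mathrm{poly}(n)$ points, of eluder dimension $O(\log n)$, for which approximate unlearning requires $\Omega(n)$ bits?

## A Discussion of Related Works

**Memory for unlearning.** Ghazi et al. (2023) formulated the central and ticketed models for exact ERM. The closest work to ours is Cherapanamjeri et al. (2025), whose model we use. We also follow their strategy of hiding a random string in the dataset and reading it through deletion requests. Radić, Singhal and Sanyal (2026) bound the information that a given learner must memorize, by summing conditional entropies along an ordering of the requests. Their bounds depend on the learner's retraining targets, whereas Theorem 3.1(b) applies to every consistent proper learner for one class.

**Index coding.** The guessing game is an average-case instance of index coding (Bar-Yossef et al., 2006). Bounding the message length through a submodular entropy function is an established method. Blasiak, Kleinberg and Lubetzky (2011) combined it with lexicographic products to separate the broadcast rate polynomially from the independence number. Here we must exclude long triangular patterns throughout the table of the class, for both labels.

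**Pseudorandomness.** Fixing the seed outside one design set and tabulating the earlier outputs is the reconstruction argument of Nisan and Wigderson (1994). Trevisan (2001) showed that it has information-theoretic uses. Weak designs, and their arrangement in blocks of geometric sizes, are due to Raz, Reingold and Vadhan (2002). Repeatedly extracting what earlier blocks have left goes back to Wigderson and Zuckerman (1999). The final step in the proof of Theorem 4.5 is the standard triangular criterion for linear independence (Babai and Frankl, 1992).

**Streaming satisfiability.** Ladder length is the set-system version of the chain length of a constraint satisfaction problem; see Brakensiek, Guruswami and Putterman (2026). Sharma and Velusamy (2026) characterize insertion-only streaming satisfiability through non-redundancy, and Bandekar, Sharma and Velusamy (2026) study Boolean constraint languages under deletions. These works concern fixed constraint languages. We consider general classes and a single batch of deletions.

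## B Missing Details from Section 4

### B.1 Proof of Lemma 4.2

Use the ground set $[r]\times[r]$, and choose each $I_i$ in turn to be the graph of a function $[r]\to[r]$. If the $i$-th function is uniformly random, it agrees with a given earlier function at each argument independently with probability $1/r$. Therefore $\mathbb E\,2^{|I_{i'}\cap I_i|}=(1+1/r)^r<3$ for each $i'<i$. Some choice of $I_i$ makes the sum at most $3(i-1)$. ∎

### B.2 Proof of Theorem 4.3

Throughout, $v$ is uniform on $V$ and independent of everything else. For a polymatroid $g$ and $m\ge1$, define the potential
$$\Phi_m(g)=\min_{B\subseteq V}\big\{g(B)+m\,\mathbb E_v\,g(v\mid B)\big\}.$$
Taking $B=V$ shows that $\Phi_m(g)\le g(V)$.

Let $T_j$ be the set of samples produced by block $j$. The sets $T_0,\dots,T_{t-1}$ are independent, and each individual sample is uniform on $V$. We first show that a single block has large value.

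**Claim B.1.** *For every polymatroid $g$, every block $j$ and every $m\ge1$,*
$$\mathbb E\,g(T_j)\ge\frac{k_j}{m}\Phi_m(g)-\frac{3k_j(k_j-1)}{2m}.$$

*Proof.* Put $k=k_j$. Renumber the design sets of this block as $I_1,\dots,I_k$, in the order of Lemma 4.2, and call its samples $v_1,\dots,v_k$. Then
$$g(T_j)=\sum_{i=1}^k g(v_i\mid\{v_1,\dots,v_{i-1}\}).$$

Fix $i$ and condition on all seed bits outside $I_i$. The sample $v_i$ remains uniform. Each earlier sample $v_{i'}$ now has at most $2^{|I_{i'}\cap I_i|}$ possible values. Let $B$ be the set of all these values, over all $i'<i$. This set is determined by the conditioning, and $g(B)\le|B|\le3(i-1)$.

Since $B$ contains the earlier samples, the conditional expectation of the $i$-th summand is at least
$$\mathbb E_v\,g(v\mid B)\ge\frac{\Phi_m(g)-g(B)}{m}\ge\frac{\Phi_m(g)-3(i-1)}{m}.$$
Remove the conditioning and sum over $i$. ∎

Next we combine the blocks. Put $R_j=T_0\cup\dots\cup T_{j-1}$, so that $R_0=\emptyset$ and $R_t=T(\sigma)$.

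**Claim B.2.** *For $0\le j\le t$ and every polymatroid $g$,*
$$\Phi_{m_j}(g)\ge m_j\big(\mathbb E\,g(v\mid R_j)-2\eta\ln m_j\big).$$

*Proof.* We use induction on $j$, for all $g$ simultaneously. For $j=0$ we have $m_0=1$, and every $B$ satisfies
$$g(B)+\mathbb E\,g(v\mid B)=\mathbb E\,g(B\cup\{v\})\ge\mathbb E\,g(\{v\}).$$

For the inductive step, write $m=m_j$, $k=k_j$ and
$$\mu=\mathbb E\,g(v\mid R_{j+1})-2\eta\ln m.$$
We use the inductive hypothesis twice. Applied to $g$, together with $R_j\subseteq R_{j+1}$, it gives $\Phi_m(g)\ge m\mu$. Since $k-1\le\eta m$, Claim B.1 then yields
$$\mathbb E\,g(T_j)\ge k\mu-2\eta k. \tag{3}$$
Now apply the hypothesis to $g_{T_j}$, for each fixed value of $T_j$. We have $g_{T_j}(v\mid R_j)=g(v\mid R_{j+1})$, and $T_j$ is independent of $R_j$. Averaging over $T_j$ therefore gives
$$\mathbb E\,\Phi_m(g_{T_j})\ge m\mu. \tag{4}$$

Fix any $B\subseteq V$. Each of the $k$ samples in $T_j$ is uniform, so $\mathbb E\,g(T_j\mid B)\le k\,\mathbb E\,g(v\mid B)$. Consequently,
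$$\begin{aligned}
g(B)+(m+k)\,\mathbb E\,g(v\mid B)
&\ge\mathbb E\big[g(B)+g(T_j\mid B)+m\,g(v\mid B\cup T_j)\big]\\
&=\mathbb E\big[g(T_j)+g_{T_j}(B)+m\,g_{T_j}(v\mid B)\big]\\
&\ge\mathbb E\,g(T_j)+\mathbb E\,\Phi_m(g_{T_j})\\
&\ge(m+k)\mu-2\eta k,
\end{aligned}$$
where the last line uses (3) and (4). Minimize over $B$ and use $\frac{k}{m+k}\le\ln\frac{m+k}{m}$. This gives
$$\Phi_{m+k}(g)\ge(m+k)\Big(\mu-2\eta\ln\frac{m+k}{m}\Big),$$
which is the claim for $j+1$. ∎

Take $j=t$. Since $\Phi_K(g)\le g(V)$ and $2\eta\ln K\le2/r$, Theorem 4.3 follows. ∎

### B.3 Proof of Theorem 4.5

Set
$$w=\lceil3/\alpha\rceil,\qquad q=2(d+1)^{w-1}+1,\qquad L=3dq.$$
Using $w-1<3/\alpha$, $(d+1)^3\le2r^{15}$ and $1/\alpha\ge2$, we obtain
$$2q\le6(d+1)^{3/\alpha}\le(6r^{15})^{1/\alpha}\le r^{16/\alpha}\le N^{\alpha/2}. \tag{5}$$
The last inequality holds because $\alpha^2\ge32\log r/r$. In particular, $L\le2d\,r^{16/\alpha}$.

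A *cube* is a pair $(i,\omega)$ with $i\in[K-1]$ and $\omega\in\{0,1\}^{I_i}$. It is *active* at $\sigma$ if $\sigma|_{I_i}=\omega$, and it *lies over* the point $\pi_i(\omega)$. Thus $v\in T(\sigma)$ exactly when some cube over $v$ is active at $\sigma$. Whether a cube is active does not depend on the bijections.

For a set $Y$ of seeds, call a cube *$Y$-active* if it is active at some seed of $Y$. Call a point *$Y$-heavy* if at least $w$ of the $Y$-active cubes lie over it.

**Claim B.3.** *The bijections can be chosen so that, for every set $Y$ of at most $q$ seeds, fewer than $dq$ points are $Y$-heavy.*

*Proof.* Choose the bijections independently and uniformly, and put $p=dq$. Enlarging $Y$ preserves heaviness, so it suffices to consider $|Y|=q$. Fix such a set $Y$ and a set $A$ of $p$ points. At most $qK$ cubes are $Y$-active.

If every point of $A$ is heavy, we can assign to each of them $w$ of the $Y$-active cubes lying over it. These $wp$ cubes are distinct, since a cube lies over only one point. There are at most $(qK)^{wp}$ candidate assignments.

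By (5) and $w\le r$, we have $wp\le r^6N^{1/4}\le N/2$. For a fixed assignment, reveal the images of its cubes one at a time. Each image equals the prescribed point with conditional probability at most $1/(N-wp)\le2/N$. Hence all points of $A$ are heavy with probability at most
$$(2qK/N)^{wp}\le N^{-\alpha wp/2}\le N^{-3p/2},$$
where we used (5) and $K/N\le N^{-\alpha}$.

There are at most $2^{dq}=2^p$ choices of $Y$ and at most $N^p$ choices of $A$. The total failure probability is at most $(2/\sqrt N)^p<1$. ∎

Fix bijections as in the claim, and suppose that $(v_a,\sigma_a)_{a\in[L]}$ is a ladder. Its points are distinct, since for $a<c$ the set $T(\sigma_c)$ contains $v_a$ but not $v_c$.

*Passing to points that are not heavy.* Choose a uniformly random $q$-element set $J\subseteq[L]$ and a uniformly random $a\in J$. Put $Y_{J,a}=\{\sigma_c:c\in J\setminus\{a\}\}$. Conditioned on $J\setminus\{a\}$, the set $Y_{J,a}$ is fixed, and $a$ is uniform among the other $L-q+1\ge2dq$ indices. By Claim B.3, the point $v_a$ is $Y_{J,a}$-heavy with probability less than $1/2$.

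We can therefore fix $J$ and a subset $J'\subseteq J$ with
$$|J'|\ge q/2>(d+1)^{w-1} \tag{6}$$
such that $v_a$ is not $Y_{J,a}$-heavy for any $a\in J'$.

*Counting dimensions.* For a cube $(i,\omega)$, let $\Delta_{i,\omega}(\sigma)$ be the Hamming distance between $\sigma|_{I_i}$ and $\omega$. This is a real affine function of the bits of $\sigma$, and it vanishes exactly when the cube is active at $\sigma$. For $a\in J'$, let $Q_a$ be the product of $\Delta_{i,\omega}$ over all $Y_{J,a}$-active cubes lying over $v_a$. An empty product is $1$. Each $Q_a$ has degree at most $w-1$.

Since $v_a\notin T(\sigma_a)$, no cube over $v_a$ is active at $\sigma_a$. Thus $Q_a(\sigma_a)\ne0$. If $c\in J'$ and $c>a$, then $v_a\in T(\sigma_c)$, so one factor of $Q_a$ vanishes at $\sigma_c$.

The matrix $(Q_a(\sigma_c))_{a,c\in J'}$ is therefore triangular with nonzero diagonal, and the $Q_a$ are linearly independent. But the polynomials of degree at most $w-1$ in $d$ variables form a space of dimension at most $(d+1)^{w-1}$. This contradicts (6). ∎

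## C Missing Details from Section 5

### C.1 Proof of Lemma 5.1

Set $f_\sigma(v)=0$ for $v\in T(\sigma)$, and let all other values $f_\sigma(v)$ be independent fair bits.

*Property (i).* Fix $\sigma\ne\sigma'$. At least $3N/4$ points lie outside $T(\sigma)$, because $K\le N/4$. Each of them independently belongs to $S(\sigma)\setminus S(\sigma')$ with probability at least $1/4$. The expected size of this difference is thus at least $3N/16$. By Hoeffding's inequality, the size is below $N/8$ with probability at most $e^{-N/128}$. So (i) fails with probability at most $2^{2d}e^{-N/128}<1/2$.

*Property (ii).* Put $\ell=3dL$. Since $6/\alpha\ge12$,
$$\ell\le6r^{10}r^{16/\alpha}\le r^{22/\alpha}.$$
A *pattern* is a sequence $(v_a,b_a,\sigma_a)_{a\in[\ell]}$ with distinct points and distinct seeds. It *occurs* if $f_{\sigma_1},\dots,f_{\sigma_\ell}$ witness $(v_a,b_a)_{a\in[\ell]}$. Property (ii) holds if no pattern occurs. There are at most $2^{\ell(r+1+d)}$ patterns.

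Fix a pattern that occurs with positive probability. Call a pair $a<c$ *free* if $v_a\notin T(\sigma_c)$. We claim that any $L+1$ indices contain a free pair.

Suppose otherwise, and let $c$ be the largest of these indices. For each other index $a$, the value $f_{\sigma_c}(v_a)$ is forced to be zero, so $b_a=0$. Occurrence then requires $f_{\sigma_a}(v_a)=1$, so $v_a\notin T(\sigma_a)$. The $L$ indices other than $c$ thus form a ladder, contrary to Theorem 4.5.

By Turán's theorem, a graph on $\ell$ vertices with independence number at most $L$ has at least $\frac\ell2(\frac\ell L-1)$ edges. The number of free pairs is therefore at least
$$\tfrac\ell2(3d-1)\ge\ell(r+2+d).$$
Occurrence prescribes a different independent fair bit $f_{\sigma_c}(v_a)$ for each free pair. By a union bound, some pattern occurs with probability at most $2^{-\ell}<1/2$.

Hence (i) and (ii) hold together for some choice of the bits. ∎

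### C.2 Proof of Lemma 5.2

The size of $\mathcal X$ is immediate, and $|\mathcal H|\le r\,2^{d(r-1)}\le2^{r^6}$.

Consider an eluder sequence for $\mathcal H$, together with witnesses. All its points have the form $(i,v,1)$, since every hypothesis vanishes at $(i,v,0)$. Fix $i$. The terms with first coordinate $i$ give a sequence over $V$ witnessed by members of $\mathcal F\cup\{0\}$. Witnesses are distinct, so at most one of them is the zero function. Deleting that term and applying Lemma 5.1(ii) shows that there are at most $r^{22/\alpha}$ terms with first coordinate $i$. Sum over $i\in[r]$. ∎

### C.3 Proof of Lemma 5.3

Define
$$g(A)=\mathsf I(M;Z_A\mid Z_{V\setminus A})=\mathsf I(M;Z)-\mathsf I(M;Z_{V\setminus A}).$$
Then $g(\emptyset)=0$ and $g(V)=\mathsf I(M;Z)$. For $v\notin A$, the chain rule and the independence of the bits of $Z$ give
$$g(v\mid A)=1-\mathsf H\big(Z_v\mid M,Z_{V\setminus(A\cup\{v\})}\big).$$
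This lies in $[0,1]$ and is nonincreasing in $A$. Thus $g$ is a polymatroid.

Let $\theta_{\sigma,u}$ be the decoder's error probability conditioned on $(\sigma,u)$. This conditioning does not change the law of $(Z,M)$. Since $S(\sigma)$ is disjoint from $T(\sigma)$, Fano's inequality gives
$$g(u\mid T(\sigma))\ge1-\mathsf H\big(Z_u\mid M,Z_{S(\sigma)\setminus\{u\}}\big)\ge1-\mathsf H(\theta_{\sigma,u}).$$
All marginal values of $g$ are nonnegative, and $|S(\sigma)|\ge N/8$. For $v$ uniform on $V$, it follows that
$$\mathbb E\,g(v\mid T(\sigma))\ge\tfrac18\,\mathbb E\big[1-\mathsf H(\theta_{\sigma,u})\big]\ge\tfrac18\big(1-\mathsf H(\theta)\big).$$
The last step uses the concavity of binary entropy and its monotonicity on $[0,1/2]$. Theorem 4.3 completes the proof. ∎

### C.4 Proof of Lemma 5.4

*Datasets.* A *partial assignment* is a function $\rho$ from a subset of $V$ to $\{0,1\}$. A function $f:V\to\{0,1\}$ *fits* $\rho$ if $f(v)\rho(v)=0$ throughout the domain of $\rho$. Given partial assignments $\rho_1,\dots,\rho_r$, let $D(\rho_1,\dots,\rho_r)$ list the examples
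$$\big((i,v,\rho_i(v)),\,0\big),\qquad i\in[r],\ v\in\operatorname{dom}\rho_i,$$
in lexicographic order of $(i,v)$. This dataset has at most $rN$ examples. A hypothesis is consistent with it exactly when $f^{(i)}$ fits $\rho_i$ for every $i$.

*Unlearning queries.* In both reductions, one slot $j$ holds the full assignment $Z$. The decoder deletes the examples
$$\big((j,v,Z_v),\,0\big),\qquad v\in S(\sigma)\setminus\{u\},$$
all of which it knows. What remains in slot $j$ is the restriction $\rho^*$ of $Z$ to $(V\setminus S(\sigma))\cup\{u\}$. Put $\xi=2^{d-N/8}$. We use two facts.

- **(A)** If $Z_u=0$, then $f_\sigma$ fits $\rho^*$.
- **(B)** Conditioned on $Z_u=1$, the probability that some member of $\mathcal F$ fits $\rho^*$ is at most $\xi$.

Fact (A) is immediate. For (B), fix $\sigma$ and $u$. The function $f_\sigma$ fails at $u$. For $\sigma'\ne\sigma$, the function $f_{\sigma'}$ can fit only if $Z$ vanishes on $S(\sigma')\setminus S(\sigma)$. This set omits $u$ and has at least $N/8$ elements. A union bound over $\sigma'$ proves (B).

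*Realizability testing.* Let $\mathbf 1$ be the all-ones assignment on $V$. Train on $D(\mathbf 1,Z,\emptyset,\dots,\emptyset)$, so that $j=2$, and let $M=\mathsf{aux}$. Then $\mathsf I(M;Z)\le s+1$. The decoder guesses $0$ if $\mathsf{Unlearn}$ reports that the remaining data are realizable, and guesses $1$ otherwise.

Only the zero function fits $\mathbf 1$, so any consistent hypothesis has type $1$. The remaining dataset is therefore realizable exactly when some member of $\mathcal F$ fits $\rho^*$. By (1), $\mathsf{Unlearn}$ answers incorrectly with probability at most $\delta$. By (A) and (B), the decoder errs with probability at most $\delta+\xi$.

*Realizable ERM.* Let $\nu$ be the law of $\rho^*$ conditioned on $Z_u=0$. Draw $\rho_1,\dots,\rho_r$ independently from $\nu$, and independently of $(Z,\sigma,u)$. By (A), the dataset $D(\rho_1,\dots,\rho_r)$ is realizable. There are $r$ types, so we can fix $j\in[r]$ with
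$$\Pr\big[\mathsf{Learn}(D(\rho_1,\dots,\rho_r))\text{ returns a hypothesis of type }j\big]\le1/r. \tag{7}$$
The probability is over both the assignments and the learner's coins.

Train on $D(\rho_1,\dots,\rho_{j-1},Z,\rho_{j+1},\dots,\rho_r)$. This dataset is always realizable, by a hypothesis of type $j$. Let $M=(\mathsf{aux},(\rho_i)_{i\ne j})$. The assignments $\rho_i$ are independent of $Z$, so
$$\mathsf I(M;Z)=\mathsf I\big(\mathsf{aux};Z\mid(\rho_i)_{i\ne j}\big)\le s+1.$$
The decoder guesses $1$ exactly when $\mathsf{Unlearn}$ returns a hypothesis of type $j$.

Conditioned on $Z_u=0$, the remaining dataset has the same law as the dataset in (7). Averaging (1), with $W$ the set of hypotheses of type $j$, bounds the conditional error by $e^\varepsilon/r+\delta$.

Conditioned on $Z_u=1$, fact (B) shows that, with probability at least $1-\xi$, every hypothesis consistent with the remaining data has type $j$. On such data, $\mathsf{Learn}$ returns another type with probability zero. By (1), $\mathsf{Unlearn}$ does so with probability at most $\delta$. The conditional error is thus at most $\delta+\xi$.

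Both conditional errors are at most $\delta+e^\varepsilon/r+\xi$, as required. In both reductions the decoder knows the size of every slot, so it can also supply the positions of the deleted examples. ∎

## D Missing Details from Section 3

**Proof of Theorem 3.1.** Let $r$ be the largest integer with $2r2^r\le n$, and put $\alpha=\beta/2$. Then $r\le\log n$, $r/\log n\to1$ and $n<8rN$. For large $n$,
$$\tfrac12\ge\alpha\ge6.5\sqrt{\frac{\log\log n}{\log n}}\ge6\sqrt{\frac{\log r}{r}},$$
so the construction of Sections 4 and 5 applies. By Lemma 5.2, its class satisfies $|\mathcal X|\le n$, $\log|\mathcal H|\le(\log n)^6$ and
$$\mathfrak e(\mathcal H)\le r^{1+44/\beta}\le(\log n)^{50/\beta}.$$

Fix $\varepsilon\ge0$ and $\delta<1/2$. Put $\theta=(\delta+1/2)/2$ and $\gamma=1-\mathsf H(\theta)>0$. Once $n$ is large in terms of $\varepsilon$ and $\delta$, we have
$$\delta+e^\varepsilon/r+2^{d-N/8}\le\theta\qquad\text{and}\qquad 2/r\le\gamma/16.$$
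Since $rN\le n$, Lemmas 5.3 and 5.4 show that any scheme for either task satisfies
$$s(n)+1\ge\frac{\gamma K}{16}\ge\frac{\gamma N^{1-\beta/2}}{32}\ge\frac{\gamma\,n^{\beta/2}}{256\log n}\cdot n^{1-\beta}.$$
Throughout the permitted range of $\beta$, we have $n^{\beta/2}\ge2^{6\sqrt{\log n\cdot\log\log n}}$, which grows faster than any power of $\log n$. The last fraction is therefore at least $2$ for $n\ge n_0(\varepsilon,\delta)$, with $n_0$ independent of $\beta$. Hence $s(n)\ge n^{1-\beta}$. ∎
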